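# Learning Logistic Distributions with Private Labels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of learning a multinomial logistic model online when every label is released through randomized response. For $d$ features, $M$ labels and weights of norm at most $B$, a covering argument gives expected KL-risk $\tilde O(\sqrt{dMT})$, with only a logarithmic dependence on $B$, in time exponential in $dM$. The known efficient methods pay at least linearly in $B$. We give a *polynomial-time* predictor that attains the covering bound, and we show that this bound is optimal up to logarithmic factors. For $M\ge3$ the guarantee has an additional term, polynomial in $dM\log(TB)$. A second, deterministic predictor has no such term and achieves $\tilde O(dM\sqrt T)$. Both results also hold in the *misspecified* case, as regret bounds on arbitrary true labels that the predictor never sees. The main step is a posterior whose individual updates are not log-concave, but which stays within a constant factor of a log-concave measure.

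## 1. Introduction

Suppose a health registry fits a logistic model that predicts one of several diagnoses from routine measurements. The measurements are public, but each patient randomizes the diagnosis before reporting it. The weights of a good model may be very large. Some measurements may be nearly decisive, and others may matter on a much finer scale than the one on which they are recorded. The registry would like a method whose accuracy and running time are both insensitive to the size of the weights.

With clean labels such a method exists. Foster et al. (2018) obtain regret $O(dM\log(TB))$ in polynomial time, because the Bayesian posterior is log-concave and can be sampled. With private labels, Wu et al. (2023, Theorem 3.13) bound the expected KL-risk by

$$O\Big(c_\eta^{-1}\log(TM)\sqrt{dMT\log(TMB)}\Big),\tag{1}$$

where $c_\eta$ is the fraction of the signal that survives the noise. Their predictor enumerates a cover of size $(TMB)^{dM}$. Log-concave sampling cannot replace this enumeration, since the likelihood of a noisy label is not log-concave. One can instead run gradient descent on an unbiased estimate of the logistic loss, but this gives $O(c_\eta^{-1}B\sqrt T)$, which is exponentially worse in $B$. We therefore ask: *does label privacy force a choice between polynomial running time and logarithmic dependence on the norm?*

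**Our contributions.** We show that it does not. Theorem 3.1 gives a predictor that runs in time $\mathrm{poly}(d,M,T,\log B)$ and attains (1). For $M=2$ it does so at every horizon, and for $M\ge3$ once $T$ exceeds a polynomial in $dM\log(TB)/c_\eta$. Theorem 3.8 covers every $M$ and $T$ with a deterministic predictor, at the cost of a factor $\sqrt{dM\log(TB)}$. Neither predictor needs the labels to follow the model. For the logistic class, this supplies the misspecified extension that Wu et al. (2023, Section 4) leave open.

Our method replaces the logistic loss by a lower bound in which each comparison of two labels is scaled down according to the current uncertainty about it. This removes $B$ from the noise. With three or more labels, different comparisons need different scales, and the noise-corrected losses are then no longer convex. We design them so that their *expected* curvature controls the fluctuations of their curvature. Their sum then stays uniformly close to a convex function, which is enough for sampling.

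In summary, we obtain (i) polynomial-time predictors for private logistic regression whose regret is polylogarithmic in $B$; (ii) the optimal leading dependence on $d$, $M$, $T$ and $c_\eta$, up to logarithms; and (iii) a way to run exponential weights efficiently on losses that are convex only in expectation.

**Related work.** The model is due to Wu et al. (2023). Sima et al. (2024) extend it to unbounded label sets, with predictors that enumerate a finite class. Di Gennaro et al. (2026) give a more efficient implementation of exponential weights for binary logistic regression with clean labels. Unbiased loss correction goes back at least to Natarajan et al. (2013). Ghazi et al. (2021) and Chua et al. (2026) use it for label-private convex optimization, with bounds linear in the diameter of the domain. The latter also optimize the randomizer, which we keep fixed. The parameter error bounds of Chowdhury et al. (2024) for binary private labels grow exponentially in $B$. We know of no earlier polynomial-time predictor for private labels with regret polylogarithmic in $B$.

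Several of our tools come from elsewhere. Rescaling and reweighting examples are familiar devices for noisy halfspaces (Blum et al., 1998; Diakonikolas et al., 2024). Shrinking the domain, and paying for a restart with negative regret, are ideas from bandit convex optimization (Hazan & Li, 2016; Bubeck et al., 2017). So is the use of quadratic surrogates with Gaussian weights (Fokkema et al., 2024). We implement restarts by fixed share (Herbster & Warmuth, 1998), and we rely on samplers for nearly log-concave densities (Applegate & Kannan, 1991; Belloni et al., 2015). The new ingredients are the surrogates of Lemma 3.5 and the near-convexity of their noisy sum, Lemma 3.6.

## 2. Problem Formulation

Features lie in the Euclidean unit ball of $\mathbb R^d$ and labels in $[M]$, where $M\ge2$. For $z\in\mathbb R^M$, let

$$\Lambda(z)=\log\sum_{j}e^{z_j},\qquad \ell(z,y)=\Lambda(z)-z_y .$$

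A matrix $W\in\mathbb R^{d\times M}$ defines the hypothesis $p(W,\mathbf x)[y]=e^{-\ell(W^\top\mathbf x,\,y)}$. The class $\mathcal F_B$ consists of the hypotheses with Frobenius norm $\|W\|_2\le B$, where $B\ge1$.

The kernel $\mathcal K_\eta$ keeps a label with probability $1-\eta$ and otherwise replaces it by a uniformly chosen different label. The level $\eta<(M-1)/M$ is known. With $c_\eta=1-\frac{M\eta}{M-1}$, the kernel maps a distribution $p$ to $c_\eta p+(1-c_\eta)/M$.

**Online learning with private labels.** In round $t$, Nature shows $\mathbf x_t$ and the predictor announces a distribution $\hat p_t$ on $[M]$. Nature then picks $y_t$, and the predictor observes only $\tilde y_t=\mathcal K_\eta(y_t)$, generated with fresh randomness. Nature's choices may depend on everything that has happened. The *regret* is

$$\mathsf{Reg}_T=\sup_{\|W^*\|_2\le B}\mathbb E\left[\sum_{t=1}^T\Big(\log\frac1{\hat p_t[y_t]}-\ell(W^{*\top}\mathbf x_t,y_t)\Big)\right].$$

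If $y_t\sim p(W^*,\mathbf x_t)$, this expectation is the *expected KL-risk* $\mathbb E\sum_t\mathsf{KL}(p(W^*,\mathbf x_t),\hat p_t)$. A regret bound therefore bounds the KL-risk under every feature process. We write $\mathbb E_t$ for the expectation over $\tilde y_t$ given everything before it, including $y_t$.

**Correcting the noise.** Put $\kappa=2/c_\eta$ and

$$\hat e_t[y]=\frac{1\{\tilde y_t=y\}-(1-c_\eta)/M}{c_\eta}.$$

Then $\mathbb E_t\hat e_t[y]=1\{y=y_t\}$, $\sum_y\hat e_t[y]=1$ and $\|\hat e_t\|_1\le\kappa$.

**Conventions.** Running time counts operations on real numbers, and all implied constants are absolute. Throughout,

$$n=dM,\qquad L=\log(TM),\qquad D=n\log(10BT^3).$$

If $T<\kappa^2D$, the uniform prediction already has regret at most $\kappa L\sqrt{DT}$. In the upper bounds we therefore assume $T\ge\kappa^2D$. This implies $T,D\ge12$ and $n,\kappa\le T$.

For a fixed comparator $W^*$, let $Q^*=W^*+[-T^{-3},T^{-3}]^n$. On this cube, each coordinate of $W^\top\mathbf x$ is within $T^{-2}$ of its value at $W^*$.

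**Nearly log-concave measures.** A function $V$ on a convex set $P$ is *nearly convex* if $U\le V\le U+1$ on $P$ for some convex $U$. The probability measure $\mu\propto e^{-V}1_P$ is then called *nearly log-concave*. Its density is within a factor $e$ of that of $\pi\propto e^{-U}1_P$.

Borell's lemma (Borell, 1974) gives an absolute constant $C'\ge 1$ such that $\mathbb E_\pi\exp\big(|u|/(C'\mathbb E_\pi|u|)\big)\le2$ for every nonzero affine $u$. Set $C_0=e^2C'$. Using $e(e^a-1)\le e^{ea}-1$ for $a\ge0$, we get

$$\mathbb E_\mu e^{|u|/h}\le2\qquad\text{for all positive }h\ge C_0\,\mathbb E_\mu|u|.\tag{2}$$

Expanding the exponential shows that if $u$ has mean zero and standard deviation $\sigma$ under $\mu$, then

$$\mathbb E_\mu u_+=\tfrac12\mathbb E_\mu|u|\ge\frac{\sigma}{3C_0},\qquad \mathbb E_\mu u^4=O(\sigma^4).\tag{3}$$

## 3. Main Results

Our first result attains the covering bound (1) efficiently.

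**Theorem 3.1.** *There is a randomized predictor with running time $\mathrm{poly}(d,M,T,\log B)$ such that, against every strategy of Nature,*

$$\mathsf{Reg}_T\le O\Big(c_\eta^{-1}L\sqrt{DT}+c_\eta^{-2}L^2D^4\Big).$$

*For $M=2$ the second term can be omitted. Furthermore, suppose that $\eta\ge\frac14$, $T\ge dM/c_\eta^2$ and $B\ge\sqrt{dM}\log(8MT)$. Then every predictor, efficient or not, has expected KL-risk $\Omega(c_\eta^{-1}\sqrt{dMT})$ for some hypothesis in $\mathcal F_B$ and some fixed feature sequence.*

**Remark 3.2.** Since $D=O(dM\log(TB))$, the first term is at most (1). The bound remains $\mathrm{poly}(d,M,c_\eta^{-1},\log T)\sqrt T$ even when $B$ is exponential in a polynomial of $dM$. The gradient descent bound, in contrast, is vacuous until $T\ge B^2$.

### 3.1. Exponential weights with restarts

Both of our predictors are instances of Algorithm 1. It starts a new *copy* of an exponential weights learner in every round and mixes the copies' predictions. We first describe one round of one copy.

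The copy holds a probability measure $\mu$ on $\mathbb R^n$. Functions of $z$ are regarded as functions of $W$ through $z=W^\top\mathbf x_t$. The copy computes a *summary* $(m,s)$. Here $m\in\mathbb R^M$ estimates the mean of $z$ under $\mu$, and $s_{jj'}\ge0$ estimates the standard deviation of $z_j-z_{j'}$, with $s_{jj}=0$.

Let $i$ maximize $m_i$. For a threshold $\tau$, define

$$S=\{j:s_{ij}\le\tau\},\qquad a_j=\begin{cases}1,&j\in S,\\ \tau/s_{ij},&j\notin S,\end{cases}\qquad u_j(z)=a_j(z_j-z_i-m_j+m_i).$$

Thus $S$ contains the labels whose log-odds against the favorite $i$ are known to within about $\tau$. Let $q_j\propto e^{m_j}1\{j\in S\}$. The copy predicts

$$\hat p=\Big(1-\frac1T\Big)q+\frac1{TM}.\tag{4}$$

Its loss is at most $L$ on every label, and at most $\log(1/q_y)+2/T$ on $y\in S$.

We also use the affine function $A(z)=\sum_{j\in S}q_j(z_j-\log q_j)$. Jensen's inequality and a substitution give

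$$A\le\Lambda,\qquad A(z)-z_y=\log\frac1{q_y}+\sum_{j\in S}q_ju_j(z)-u_y(z)\quad(y\in S).\tag{5}$$

Finally, the copy chooses *surrogate losses* $\phi_1,\dots,\phi_M$ and a convex region $H\subset\mathbb R^n$. These are specified in Sections 3.2 and 3.3.

---

**Algorithm 1** Restarted Surrogate Predictor

**Input:** prior $\mu_0$, threshold $\tau$, step size $\lambda$.

Let $w_1$ be uniform on $[T]$. For $t=1,\dots,T$:

1. Receive $\mathbf x_t$ and start copy $t$ with $\mu_t^t=\mu_0$.
2. Each copy $k\le t$ computes its summary, its prediction $\hat p_t^k$, its surrogates and its region. Copies $k>t$ predict uniformly.
3. Announce $\hat p_t=\sum_kw_t[k]\,\hat p_t^k$ and receive $\tilde y_t$.
4. Each copy $k\le t$ forms $f=\sum_y\hat e_t[y]\phi_y$ and sets $\mu_{t+1}^k\propto 1_H\,e^{-\lambda f}\mu_t^k$.
5. Let $g_t[k]=-\sum_y\hat e_t[y]\log\hat p_t^k[y]$. Let $w_t'\propto w_te^{-\lambda g_t}$ be a probability vector, and set $w_{t+1}=(1-1/T)w_t'+1/T^2$.

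---

The following notions depend on $W^*$ and are used only in the analysis.

**Definition 3.3.** Copy $k$ is *alive* in round $t\ge k$ if $\mu_r^k(Q^*)>e^{-3D}$ for all $k\le r\le t$. A step of a copy is *$K$-valid* if, for every label $y$:

- **(V1)** $\log(1/\hat p[y])\le\mathbb E_\mu\phi_y+K/T$.
- **(V2)** $\mathbb E_\mu\exp(|\phi_y-b_y|/K)\le2$ for some constant $b_y$.
- **(V3)** $Q^*\subset H$, $\ \phi_y(W^*)\le\ell(W^{*\top}\mathbf x_t,y)$, and $|\phi_y-\phi_y(W^*)|\le K/T^2$ on $Q^*$.

A copy can die only by outperforming $W^*$ on the noisy surrogates, and this gain pays for moving to a fresh copy. The next lemma, proved in Appendix A, makes this precise.

**Lemma 3.4.** *Let $K\ge L$ and $\lambda\le1/(\kappa K)$. Suppose that for every $W^*$ with $\|W^*\|_2\le B$ we have $\mu_0(Q^*)\ge e^{-D}$ and, with probability at least $1-2/T$, all steps of alive copies are $K$-valid. Then*

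$$\mathsf{Reg}_T\le\frac{2D}\lambda+2\lambda\kappa^2K^2T+4K .$$

### 3.2. The optimal rate via nearly log-concave posteriors

Let $\mu_0$ be uniform on $Q=[-2B,2B]^n$, so that $Q^*\subset Q$ and $\mu_0(Q^*)\ge e^{-D}$. Set

$$\tau=16C_0L,\qquad K=8C_0\tau,\qquad R=KD,\qquad H=\{W:\max_j|u_j|\le R\}.$$

Let $\gamma=L/(3R)$ if $M\ge3$, and $\gamma=0$ if $M=2$. Define

$$G=\max\{A,z_i\},\qquad G_j=\max\{G,z_j\},\qquad F=G+\frac1{M-1}\sum_{j\notin S}a_j(G_j-G).$$

The surrogates are

$$\phi_y=\begin{cases}F-z_y,&y\in S,\\[2pt] a_y(G_y-z_y)+\gamma(F-z_i)-L,&y\notin S.\end{cases}\tag{6}$$

Each $\phi_y$ is convex. However, $\hat e_t$ has negative entries, so the corrected loss $f$ need not be. For example, the kink between $i$ and $j$ can receive a negative coefficient when a third label is reported. The terms involving $F$ ensure that every kink has a positive coefficient *in expectation*, whatever the true label is.

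**Lemma 3.5.** *For every summary and every label $y$:*

1. *$\phi_y\le\ell(\cdot,y)$ on $H$.*
2. *There are weights $\omega_j\ge0$ with $\sum_j\omega_j\le4$ such that $|\phi_y(z)-\phi_y(z')|\le\sum_j\omega_j|u_j(z)-u_j(z')|$ for all $z,z'$.*
3. *Both $\phi_y$ and $\phi_y-\frac\gamma2\bar\phi$ are convex, where $\bar\phi=\frac1M\sum_j\phi_j$.*
4. *If $M=2$, then $\phi_1-\phi_2$ is affine.*

*Proof.* The function $F$ is a convex combination of $G$ and the $G_j$. By (5), all of these lie between $\max\{A,z_i\}$ and $\Lambda$. This proves part 1 for $y\in S$.

For $y\notin S$ we have $0\le a_y(G_y-z_y)\le\ell(\cdot,y)$. On $H$, identity (5) and $q_i\ge1/M$ give $G-z_i\le\log M+R$. Since $m_i\ge m_j$, we also have
$$a_j(G_j-G)\le a_j(z_j-z_i)_+\le (u_j)_+\le R.$$
Hence $F-z_i\le3R$ and $\gamma(F-z_i)\le L$ on $H$, which completes part 1.

For part 2, let $\delta_j=|u_j(z)-u_j(z')|$ and $\bar\delta=\sum_{j\in S}q_j\delta_j$. By (5), $G-z_i=(A-z_i)_+$ changes by at most $\bar\delta$ between $z$ and $z'$. The functions $a_j(G_j-G)$ and $a_j(G_j-z_j)$ are the positive and negative parts of $a_j(z_j-z_i)-a_j(G-z_i)$. Each therefore changes by at most $\delta_j+\bar\delta$. So $F-z_i$ satisfies the claimed inequality with total weight at most $3$. The total weight for $\phi_y$ is at most $3+1$ if $y\in S$, and at most $2+3\gamma\le4$ otherwise.

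For part 3, it is clear from (6) that $\phi_y$ and $\phi_y-\gamma F$ are convex. Moreover,
$$\sum_{j\notin S}a_jG_j=(M-1)F-\Big(M-1-\sum_{j\notin S}a_j\Big)G .$$
Up to an affine function, we therefore have
$$M(2F-\bar\phi)=\big(M+1-|S|-\gamma(M-|S|)\big)F+\Big(M-1-\sum_{j\notin S}a_j\Big)G .$$
Both coefficients are nonnegative. Hence $\phi_y-\frac\gamma2\bar\phi=(\phi_y-\gamma F)+\frac\gamma2(2F-\bar\phi)$ is convex.

Part 4 is immediate if $S=\{1,2\}$. Otherwise $G=z_i$, and for the other label $j$ we have $\phi_i=a_j(z_j-z_i)_+$ and $\phi_j=a_j(z_i-z_j)_+-L$. ∎

Now fix a copy $k$, and index its surrogates and regions by the round. Its measure is $\mu_t^k\propto e^{-V_t}1_{P_t}$, where

$$V_t=\lambda\sum_{r=k}^{t-1}f_r,\qquad P_t=Q\cap\bigcap_{r=k}^{t-1}H_r .$$

The following lemma is the key step.

**Lemma 3.6.** *Let $\lambda\le1/(\kappa K)$. If $M=2$, every $V_t$ is convex. If $M\ge3$ and $\lambda\le c_1/(\kappa^2L^2D^3)$ for a small absolute constant $c_1$, then with probability at least $1-T^{-2}$, $V_t$ is nearly convex on $P_t$ for all $t$.*

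*Proof.* For $M=2$, Lemma 3.5(4) and $\sum_y\hat e_r[y]=1$ show that $f_r$ is a convex function plus an affine one. Assume $M\ge3$.

*A single chord.* For a triple $(W,W',\theta)\in Q\times Q\times[0,1]$, define the linear functional
$$J(\psi)=\theta\psi(W)+(1-\theta)\psi(W')-\psi(\theta W+(1-\theta)W').$$
Fix the triple. Let $X_r=J(f_r)$ if, in round $r$, we have $\max_j|u_j|\le R+1$ at both $W$ and $W'$. Let $X_r=0$ otherwise. Which case applies is determined before $\tilde y_r$ is drawn.

In the first case, write $J_y=J(\phi_y)$ and $\bar J=J(\bar\phi)$. Parts 2 and 3 of Lemma 3.5 give
$$0\le J_y\le8(R+1)\le16R,\qquad \bar J\le2J_y/\gamma\qquad\text{for every }y .$$
Since $X_r=(J_{\tilde y_r}-(1-c_\eta)\bar J)/c_\eta$, we have $\mathbb E_rX_r=J_{y_r}$ and $|X_r|\le16\kappa R$. Also,
$$\mathbb E_r|X_r|\le\frac{J_{y_r}+2\bar J}{c_\eta}\le\frac{3\kappa}\gamma\,\mathbb E_rX_r .$$
Put $\alpha=\gamma/(48\kappa^2R)$. In both cases $\alpha|X_r|\le1$ and $\alpha\,\mathbb E_rX_r^2\le\mathbb E_rX_r$. Therefore
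$$\mathbb E_re^{-\alpha X_r}\le1-\alpha\mathbb E_rX_r+\alpha^2\mathbb E_rX_r^2\le1 .$$
The maximal inequality for nonnegative supermartingales gives, for every $a>0$,
$$\Pr\Big[\exists t:\ \sum_{r=k}^{t-1}X_r\le-a/\alpha\Big]\le e^{-a}.\tag{7}$$
Note that $1/\alpha=O(\kappa^2LD^2)$.

*All chords.* Let $\beta=1/\lceil\log_2(n+2)\rceil$, so that $1/\beta=O(L)$. In the entrywise maximum norm, each $u_j$ is $2\sqrt d$-Lipschitz. By Lemma 3.5(2) and $\lambda\kappa\le1$, each $V_t$ is $8T^2$-Lipschitz. Thus $J(V_t)$ is $80BT^2$-Lipschitz as a function of the triple.

Take a net of triples with mesh $\beta/(160BT^2)$. It has $e^{O(D)}$ points. Apply (7) to each of them with $a=O(D)$, chosen so that the total failure probability is at most $T^{-2}$.

Now let $W,W'\in P_t$. At the nearest triple of the net, the first case applies in all rounds $k\le r<t$, so $J(V_t)=\lambda\sum_rX_r$ there. For the original triple we obtain
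$$J(V_t)\ge-O(\lambda\kappa^2LD^3)-\beta/2\ge-\beta,\tag{8}$$
provided $c_1$ is small enough.

*The convex envelope.* We finish with the classical argument of Hyers & Ulam (1952) and Cholewa (1984). Splitting a convex combination of $2^b$ points into halves and applying (8) recursively gives
$$V_t\Big(\sum_l\theta_lW_l\Big)\le\sum_l\theta_lV_t(W_l)+b\beta.$$
By Carathéodory's theorem, the convex envelope $U$ of $V_t$ on $P_t$ is an infimum over combinations of $n+2$ points. Hence $U\le V_t\le U+1$. ∎

Let $\sigma_{jj'}$ be the standard deviation of $z_j-z_{j'}$ under $\mu$. Call a summary *accurate* if, for all $j,j'$,

$$\sigma_{jj'}\le s_{jj'}\le2\sigma_{jj'},\qquad |m_j-m_{j'}-\mathbb E_\mu(z_j-z_{j'})|\le\frac{\sigma_{jj'}}{C_0T}.$$

The next lemma is proved in Appendix B.

**Lemma 3.7.** *Let $\lambda\le1/(\kappa K)$. There is a routine that always returns a summary in time $\mathrm{poly}(n,T,\log B)$. If $V_t$ is nearly convex on $P_t$ and $P_t$ contains a ball of radius $T^{-3}$, the summary is accurate with probability at least $1-T^{-3}$.*

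*Proof of Theorem 3.1 (Upper Bound).* Let $\lambda_0=\sqrt{D/T}/(\kappa K)$. Take $\lambda=\lambda_0$ if $M=2$, and $\lambda=\min\{\lambda_0,\,c_1/(\kappa^2L^2D^3)\}$ otherwise. Each copy stores the pair $(P_t,V_t)$ and obtains its summaries from Lemma 3.7. There are at most $T^2$ calls, so the running time is polynomial.

We claim that a step of an alive copy is $K$-valid whenever $\mu$ is nearly log-concave and the summary is accurate. Since $a_j\sigma_{ij}\le\tau$, we have $|\mathbb E_\mu u_j|\le\tau/T$ and $\mathbb E_\mu|u_j|\le2\tau$. By (2),
$$\mathbb E_\mu e^{4|u_j|/K}\le2 .\tag{9}$$

*Condition (V1).* For $y\in S$, identity (5) and $F\ge A$ give $\mathbb E_\mu\phi_y\ge\log(1/q_y)-2\tau/T$. This suffices because $2\tau+2\le K$.

For $y\notin S$, the mean of $z_i-z_y$ is at least $-\sigma_{iy}/(C_0T)$. By (3) and $T\ge12$, we get $\mathbb E_\mu(z_i-z_y)_+\ge\sigma_{iy}/(4C_0)$. We also have $G_y-z_y\ge(z_i-z_y)_+$, $F\ge z_i$ and $a_y\sigma_{iy}\ge\tau/2$. Hence
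$$\mathbb E_\mu\phi_y\ge\frac{\tau}{8C_0}-L=L\ge\log\frac1{\hat p[y]} .$$

*Condition (V2).* Take $b_y=\phi_y(m)$ and note that $u_j(m)=0$. Lemma 3.5(2), Jensen's inequality and (9) give the claim.

*Condition (V3).* Suppose $|u_j|>R$ at some point of $Q^*$. Then $|u_j|>R-1$ on all of $Q^*$, and (9) gives $\mu(Q^*)\le2e^{-4D+1}<e^{-3D}$. This is impossible for an alive copy, so $Q^*\subset H$. The other two requirements follow from parts 1 and 2 of Lemma 3.5. The claim is proved.

By a union bound, with probability at least $1-2/T$ the failure events of Lemmas 3.6 and 3.7 occur for no copy and no round. On this event, induction on $t$ shows that every alive copy has $Q^*\subset P_t$, receives an accurate summary, and takes a valid step. Lemma 3.4 and $K=O(L)$ now give
$$\mathsf{Reg}_T\le O\big(\kappa L\sqrt{DT}+\kappa^2L^2D^4\big),$$
without the second term when $M=2$. ∎

*Proof of Theorem 3.1 (Lower Bound).* As in Wu et al. (2023), we use probabilities close to zero. We combine them with Assouad's method (Yu, 1997).

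Let $\epsilon=\frac1{8c_\eta}\sqrt{d/(MT)}$, so that $M\epsilon\le1/8$. For $\mathbf b\in\{0,1\}^{d\times(M-1)}$, set $W_{\mathbf b}[l,j]=\log(2^{b_{lj}}\epsilon)$ for $j<M$, and $W_{\mathbf b}[l,M]=0$. Then $\|W_{\mathbf b}\|_2\le B$. Draw $\mathbf b$ uniformly, and let the features cycle through the standard basis vectors.

At the $l$th basis vector, the normalizing constant lies in $[1,5/4]$. So label $j<M$ has probability at most $\epsilon$ if $b_{lj}=0$, and at least $1.6\epsilon$ if $b_{lj}=1$. The square roots of these two values differ by at least $\sqrt\epsilon/4$.

Flipping $b_{lj}$ affects at most $2T/d$ rounds, and in each it moves the label distribution by at most $2\epsilon$ in $\ell_1$. Every noisy label has probability at least $1/(4M)$. Since $\mathsf{KL}\le\chi^2$, the divergence between the two laws of $\tilde y^T$ is at most
$$\frac{2T}d\cdot4M\,(2c_\eta\epsilon)^2=\frac12 .$$
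By Pinsker's inequality, every guess of $b_{lj}$ is wrong with probability at least $1/4$.

In a round with the $l$th basis vector, guess $b_{lj}$ by comparing $\sqrt{\hat p_t[j]}$ with $\frac98\sqrt\epsilon$. A wrong guess forces $(\sqrt{p[j]}-\sqrt{\hat p_t[j]})^2\ge\epsilon/64$, where $p$ is the true distribution. Since $\mathsf{KL}(p,\hat p_t)\ge\sum_j(\sqrt{p[j]}-\sqrt{\hat p_t[j]})^2$, the average KL-risk is at least
$$T(M-1)\epsilon/256=\Omega(c_\eta^{-1}\sqrt{dMT}).\qquad∎$$

### 3.3. A deterministic predictor via Gaussian posteriors

Quadratic surrogates remove both the sampling and the additive term, at the cost of a factor $\sqrt D$.

**Theorem 3.8.** *There is a deterministic predictor with running time $O(T^2d^3M^3)$ such that, against every strategy of Nature,*
$$\mathsf{Reg}_T\le O\big(c_\eta^{-1}LD\sqrt T\big).$$

*Proof.* Run Algorithm 1 with $\mu_0=N(0,B^2I)$, for which $\mu_0(Q^*)\ge e^{-D}$. Use exact means and standard deviations as the summary. Set $H=\mathbb R^n$, $\rho=4\sqrt D$ and $\tau=2\rho L$. For $y\notin S$ write $\xi_y=-u_y/\tau$, and define
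$$\phi_y=\begin{cases}A-z_y,&y\in S,\\ L(\rho\,\xi_y+\xi_y^2),&y\notin S.\end{cases}$$

Suppose $\mu$ is Gaussian. For $y\in S$, identity (5) shows that $\phi_y$ is Gaussian with mean $\log(1/q_y)$ and standard deviation at most $2\tau$. For $y\notin S$, the variable $\xi_y$ is standard normal, $\mathbb E_\mu\phi_y=L$, and $|\phi_y|\le\tau(|\xi_y|+\xi_y^2)$. Thus (V1) and (V2) hold with $K=C\tau$ for a large absolute constant $C$.

Take $\lambda=\sqrt{D/T}/(\kappa K)$. Then (V2) and Jensen's inequality give $\mathbb E_\mu e^{-\lambda f}<\infty$. Since $f$ is a quadratic polynomial, the updated measure is again a nondegenerate Gaussian. It is computed in $O(n^3)$ operations.

It remains to check (V3) for an alive copy. If $|\xi_y(W^*)|>\rho$, then $|\xi_y|>\rho-1$ on $Q^*$. This would give $\mu(Q^*)\le2e^{-(\rho-1)^2/2}<e^{-3D}$. Hence $|\xi_y(W^*)|\le\rho$, and at $W^*$ we have
$$\phi_y\le2\rho L(\xi_y)_+=(-u_y)_+\le(z_i-z_y)_+\le\ell(z,y)\qquad(y\notin S).$$
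For $y\in S$, the bound $\phi_y\le\ell(\cdot,y)$ follows from (5). On $Q^*$ each $u_j$ is within $2/T^2$ of its value at $W^*$, so each $\phi_y$ is within $4/T^2$ of its value there. Lemma 3.4 now gives regret $O(\kappa K\sqrt{DT})=O(\kappa LD\sqrt T)$. ∎

**Example 3.9 (Separable labels).** Suppose a fixed matrix of unit norm scores the true label above every other label by at least $\Gamma\in(0,1]$ in each round. Scaling this matrix by $B=L/\Gamma$ gives total loss at most $1$. Whenever the most likely label under $\hat p_t$ is wrong, the predictor loses at least $\log2$. The expected number of mistakes on the true labels is therefore at most $(1+\mathsf{Reg}_T)/\log2$. Both this bound and the running time are polylogarithmic in $1/\Gamma$, for any number of labels and adversarial features. For general noise matrices, in contrast, the problem is hard for statistical query algorithms already with three labels (Diakonikolas et al., 2025).

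## 4. Discussion and Extension

Randomized response destroys the log-concavity of the logistic likelihood, but it does not force an efficient predictor to pay polynomially in $B$. The proof of Theorem 3.8 uses only that $\hat e_t$ is unbiased and has bounded $\ell_1$ norm. It therefore applies to every known kernel with a left inverse, with $\kappa$ equal to that bound.

Some gaps remain. For $M\ge3$, the first term of Theorem 3.1 dominates only when $T\gtrsim c_\eta^{-2}L^2D^7$. We do not know whether (1) can be attained in polynomial time at all shorter horizons. The upper and lower bounds also differ by logarithmic factors. Finally, the running time in Theorem 3.1 is a polynomial of high degree, which we have not tried to reduce.

## A. Proof of Lemma 3.4

Fix $W^*$. Write $\Psi_t^k=-\log\mu_t^k(Q^*)\ge0$ and $\ell_t^*=\ell(W^{*\top}\mathbf x_t,y_t)$.

**One valid step.** Consider a valid step of an alive copy $k$ in round $t$, and let $X=f-\sum_y\hat e_t[y]b_y$. By (V2) and Jensen's inequality, $\mathbb E_\mu e^{|X|/(\kappa K)}\le2$. Since $\lambda\kappa K\le1$, the exponential series gives
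$$e^{-\lambda X}\le1-\lambda X+(\lambda\kappa K)^2\big(e^{|X|/(\kappa K)}-1\big).$$
Hence $\log\mathbb E_\mu e^{-\lambda f}\le-\lambda\mathbb E_\mu f+(\lambda\kappa K)^2$.

By (V3) and $\kappa\le T$, we have $f\le f(W^*)+K/T$ on $Q^*$. Restricting to $H$ keeps all of $Q^*$ and can only decrease the normalizing constant. Therefore
$$\mathbb E_\mu f-f(W^*)\le\frac{\Psi_t^k-\Psi_{t+1}^k}\lambda+\lambda\kappa^2K^2+\frac KT .$$
Applying $\mathbb E_t$, and then (V1) and (V3), yields
$$\log\frac1{\hat p_t^k[y_t]}-\ell_t^*\le\frac{\mathbb E_t[\Psi_t^k-\Psi_{t+1}^k]}\lambda+\lambda\kappa^2K^2+\frac{2K}T .\tag{10}$$

**A path of alive copies.** Let $k_1=1$. Let $k_{t+1}=k_t$ if that copy is alive in round $t+1$, and $k_{t+1}=t+1$ otherwise. Then $k_t$ is alive in round $t$.

Let $\zeta\le T$ be the number of rounds before the first invalid step along this path. Both $k_t$ and the event $\{t\le\zeta\}$ are determined before $\tilde y_t$ is drawn. Let $N$ be the number of switches in $k_1,\dots,k_\zeta$.

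Each segment of the path begins with potential at most $D$. Each segment except the last ends with potential at least $3D$. Thus
$$\sum_{t\le\zeta}\big(\Psi_t^{k_t}-\Psi_{t+1}^{k_t}\big)\le(1-2N)D .\tag{11}$$

**Tracking the path.** Since $|\lambda g_t[k]|\le\lambda\kappa K\le1$, the inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$ gives
$$\lambda\big(\langle w_t,g_t\rangle-g_t[k_t]\big)\le\log\frac{w_t'[k_t]}{w_t[k_t]}+(\lambda\kappa K)^2 .$$
We have $w_1[k_1]=1/T$. The ratio $w_t'[k_t]/w_{t+1}[k_{t+1}]$ is at most $T^2$ at a switch, and at most $(1-1/T)^{-1}$ otherwise. So the logarithms sum to at most $(2N+1)\log T+1\le(2N+1)D$, and
$$\sum_{t\le\zeta}\big(\langle w_t,g_t\rangle-g_t[k_t]\big)\le\frac{(2N+1)D}\lambda+\lambda\kappa^2K^2T .\tag{12}$$

By convexity, $\log(1/\hat p_t[y_t])\le\mathbb E_t\langle w_t,g_t\rangle$. Also $\mathbb E_tg_t[k_t]=\log(1/\hat p_t^{k_t}[y_t])$. When we combine (10), (11) and (12), the terms in $N$ cancel:
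$$\mathbb E\sum_{t\le\zeta}\Big(\log\frac1{\hat p_t[y_t]}-\ell_t^*\Big)\le\frac{2D}\lambda+2\lambda\kappa^2K^2T+2K .$$
Each remaining round contributes at most $L$, and $\Pr[\zeta<T]\le2/T$. These rounds add at most $2L\le2K$ in expectation. ∎

## B. Proof of Lemma 3.7

We use the following consequence of Belloni et al. (2015, Theorems 2 and 4). Let $U\le V\le U+1$ on a convex body $P\subset\mathbb R^n$, with $U$ convex, and let $\pi\propto e^{-U}1_P$ and $\mu\propto e^{-V}1_P$. Suppose that $P$ lies in a ball of radius $r_1$, and that every sublevel set of $U$ of $\pi$-measure at least $1/8$ contains a ball of radius $r_0$. Start the hit-and-run walk for $\mu$ from a law whose density with respect to $\mu$ is at most $\chi$. Then its law is within total variation $\epsilon$ of $\mu$ after
$$O\Big(n^2\frac{r_1^2}{r_0^2}\log^5\frac{\chi nr_1}{r_0\epsilon}\Big)$$
steps. We verify these hypotheses for $(P_t,V_t)$.

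**Rounding.** The polytope $P_t\subset Q$ has at most $2n+2MT$ facets and contains a ball of radius $T^{-3}$. The ellipsoid method (Grötschel et al., 1988, Section 4.6) finds, in time $\mathrm{poly}(n,T,\log B)$, affine coordinates in which $P_t$ contains the unit ball and lies in the ball of radius $r_1=2n^2$. We work in these coordinates.

By Lemma 3.5(2), the oscillation of $V_t$ on $P_t$ is at most $8\lambda\kappa RT\le8DT$. After subtracting a constant, $\inf U=0$ and $U\le h:=8DT+1$. Starting the walk uniformly in the unit ball gives $\log\chi\le h+n\log r_1$.

**Sublevel sets.** Contract the unit ball by the factor $1/(2h)$ toward a point where $U\le1/2$. By convexity, the image lies in $E_1=\{U\le1\}$. So $E_1$, and every larger sublevel set, contains a ball of radius $1/(2h)$.

Now let $E\subset E_1$ be a sublevel set with $\pi(E)\ge1/8$. Then $\mathrm{vol}(E)\ge\mathrm{vol}(E_1)/(8e)$. In any direction, the volume of $E_1$ is at least its width times its largest cross-section, divided by $n$. The volume of $E$ is at most its own width times that cross-section. Hence $E$ has width at least $1/(8enh)$ in every direction. By John's theorem, $E$ contains a ball of radius $r_0=1/(16en^2h)$.

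The number of steps is therefore $\mathrm{poly}(n,T,\log B,\log(1/\epsilon))$. On any chord, $V_t$ is piecewise affine with $O(MT)$ pieces, so each step can be carried out exactly in polynomial time.

**Estimation.** Suppose first that we have $2N$ independent exact samples of $z$ under $\mu$. Let $m$ be their mean. Group the samples into $N$ pairs, and let $s_{jj'}^2$ be the average squared difference between the two values of $z_j-z_{j'}$ in a pair. This estimate has mean $2\sigma_{jj'}^2$ and, by (3), variance $O(\sigma_{jj'}^4/N)$.

Chebyshev's inequality and a union bound show that the summary is inaccurate with probability $O(M^2T^2/N)$. A suitable $N=O(T^7)$ makes this at most $T^{-3}/2$. Replacing the exact samples by independent walks with $\epsilon=1/(4NT^3)$ adds at most $T^{-3}/2$.

Finally, we stop the routine at its polynomial time bound. If it has not finished, it returns $m=0$ and $s=0$. It thus returns a summary even when the hypotheses of the lemma fail. ∎
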